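# Trading training data for votes in random-projection ensemble classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many projections a random-projection ensemble classifier needs, as a function of the sample size $n$ and the dimension $p$, when the base classifier, the selection criterion and the voting threshold may all be chosen optimally. We consider classes that differ from Gaussian noise only in a hidden subspace, and first do so in their moments of an even order $k$. If $p^{k/2+1/L}\ll n\ll p^{k/2+1/(L-1)}$ for an integer $L$, then $p^{2+o(1)}\max(1,p^k/n)^L$ votes are needed to improve on a random guess. This many suffice when each class has one hidden direction. The optimal ensemble size therefore jumps by a power of $p$ at infinitely many critical sample sizes, and is superpolynomial when $n\le p^{k/2+o(1)}$. Selecting each projection from polynomially many candidates changes none of these exponents. We also show that the ensemble must fail if its members are too accurate. In particular, on the exclusive-or Gaussian mixture, the ensemble of quadratic discriminants is no better than a random guess throughout a range of sample sizes in which another ensemble attains the Bayes risk.

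## 1 Introduction

Random projections allow a classifier designed for a few variables to be used when there are many. In the method of Cannings and Samworth (2017), one draws $B_1$ groups of $B_2$ projections from $\mathbb R^p$ to $\mathbb R^d$ and keeps the most promising projection in each group. A base classifier is trained on each of the $B_1$ projected samples, and the resulting classifiers vote. Every member thus sees all $n$ training observations, but only through one projection, and reports a single bit.

Existing theory is mainly of three kinds. Cannings and Samworth (2017) and Lopes (2016) describe the convergence as $B_1\to\infty$ for fixed data; see Zhou and Cannings (2024) for an analogue in dimension reduction. Upper bounds on the risk in terms of the quality of a single projection are given by Cannings and Samworth (2017), Reeve and Kabán (2021) and, for axis-aligned projections, Tian and Feng (2021). More detailed analyses are available for particular base classifiers, notably the linear discriminant (Durrant and Kabán, 2015; Niyazi et al., 2020).

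In this paper we ask whether more projections can make up for fewer observations, and at what rate. Since the base classifier is arbitrary, this is a question about the framework as a whole. Consider Model 1 of Cannings and Samworth (2017) with identity covariance, in which the two classes are Gaussian mixtures arranged in an exclusive-or pattern. Up to factors $p^{o(1)}$, the answer is as follows.

| Sample size | Number of votes required |
|---|---|
| $n\gg p^2$ | $p^2$ |
| $p^{3/2}\ll n\ll p^2$ | $p^6/n^2$ |
| $p^{4/3}\ll n\ll p^{3/2}$ | $p^8/n^3$ |
| $p^{1+1/L}\ll n\ll p^{1+1/(L-1)}$, $L\ge2$ | $p^{2L+2}/n^L$ |
| $n\le p^{1+o(1)}$ | superpolynomial |

With this many votes, one-dimensional projections without selection attain the Bayes risk. With fewer, the test error tends to $1/2$ for every base classifier, every polynomial $B_2$ and even an oracle voting threshold. For example, $p^{3+o(1)}$ votes suffice when $n=p^{3/2}\log p$, whereas $p^{7/2-o(1)}$ are needed when $n=p^{3/2}/\log p$.

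The closest results that we know concern other classes of procedure. In random feature regression, the error is governed by the smaller of the sample size and the number of features, so one cannot replace the other (Mei, Misiakiewicz and Montanari, 2022). Refinetti et al. (2021) study random features on the exclusive-or mixture. These results do not cover members that are arbitrary nonlinear functions of the whole projected sample.

Our model is a two-class version of non-Gaussian component analysis (Blanchard et al., 2006). For that problem, statistical query and low-degree calculations indicate a computational threshold at $n\approx p^{k/2}$ (Diakonikolas, Kane and Stewart, 2017; Dudeja and Hsu, 2024), and the latter paper also proves trade-offs between sample size, memory and the number of passes through the data. Low-degree calculations do not control the effect of an arbitrary threshold. Diakonikolas et al. (2025) overcome this difficulty for polynomial tests of high degree and general moment-matching distributions, in a range of sample sizes below $p^{k/4}$. For ensembles, we reach $p^{k/2}$ and find the exact exponent of the cost above it.

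Section 2 describes the ensemble and the model. Section 3 gives the matching bounds, and Section 4 concerns the accuracy of the individual members. We discuss the scope of the results in Section 5. Proofs are given in the Appendix.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of tensors, and $\|Z\|_q:=(\mathbb E|Z|^q)^{1/q}$. The monic Hermite polynomial of degree $k$ is $\mathrm{He}_k$. The corresponding symmetric Hermite tensor $H_k(x)$ satisfies $\langle H_k(x),a^{\otimes k}\rangle=\mathrm{He}_k(a^Tx)$ for unit vectors $a$; thus $H_2(x)=xx^T-I$. All limits are as $p\to\infty$.

## 2 The ensemble and the model

Let $(X,Y)$ take values in $\mathbb R^p\times\{0,1\}$, with $\mathbb P(Y=1)=1/2$ and $X\mid\{Y=y\}\sim P_y$. The test error of a classifier $C$ is $R(C):=\mathbb P\{C(X)\ne Y\}$, computed with $C$ held fixed. The training features $X_1,\dots,X_n$ are independent, with fixed labels $y_1,\dots,y_n$ and $n/2$ observations from each class.

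Let $\mathcal A_{d\times p}$ be the set of $d\times p$ matrices with orthonormal rows. Each projection $A$ is drawn from Haar measure on this set and carries an independent auxiliary random variable $U$. We allow the following ingredients.

* The *base classifier* $C_n^A(x)\in\{0,1\}$ is any measurable function of $(AX_i,y_i)_{i\le n}$, $Ax$ and $U$.
* The *score* $R_n^A\in\{0,1/n,\dots,1\}$ is any measurable function of $(AX_i,y_i)_{i\le n}$ and $U$. Examples are the training error and the leave-one-out error.

In each of $B_1$ independent groups of $B_2$ projections, we retain the first projection with the smallest score. Denote the retained projections by $\mathbf A_1,\dots,\mathbf A_{B_1}$, and put
$$
\nu_n(x):=\frac1{B_1}\sum_{b=1}^{B_1}C_n^{\mathbf A_b}(x),\qquad \mu_n(x):=\mathbf E\,\nu_n(x),\qquad C_{n,\alpha}^{\rm RP}(x):=\mathbb 1_{\{\nu_n(x)\ge\alpha\}}.
$$
Here $\mathbf E$ and $\mathbf P$ refer only to the projections and auxiliary variables. When $B_1=\infty$ we set $\nu_n=\mu_n$. Gaussian projections are included, because a Gaussian matrix is a Haar projection multiplied by an independent $d\times d$ matrix, which can be absorbed into $U$.

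All of these ingredients may change with $p$. Throughout the paper, we suppose that
$$
n\le p^{O(1)},\qquad B_2\le p^{O(1)},\qquad d=p^{o(1)}.
$$
We call the ensemble *uninformative* if
$$
\mathbb E\sup_{\alpha\in[0,1]}\bigl|R(C_{n,\alpha}^{\rm RP})-1/2\bigr|\to0.
$$
Since the supremum is inside the expectation, this covers every data-driven voting threshold.

*Assumption 1.* There are a fixed even integer $k\ge2$, fixed distributions $Q_0,Q_1$ on $\mathbb R^r$ and a matrix $A^*\in\mathcal A_{r\times p}$ with the following properties. Under $P_y$, we have $A^*X\sim Q_y$, and the component of $X$ orthogonal to the rows of $A^*$ is an independent standard Gaussian vector. Each $Q_y$ is a finite mixture of non-degenerate Gaussian distributions, is symmetric about the origin, and has the same moments of order less than $k$ as $N_r(0,I)$.

This implies the sufficient dimension reduction condition used by Cannings and Samworth (2017). When $k=2$, the moment condition follows from the symmetry. For the upper bound, we ask that each class has a single hidden direction.

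*Assumption 2.* There are unit vectors $v_0,v_1$ in the row space of $A^*$, with $A^*v_y$ not depending on $p$, such that under $P_y$ the component of $X$ orthogonal to $v_y$ is standard Gaussian and independent of $v_y^TX$. Moreover $\chi_0v_0^{\otimes k}\ne\chi_1v_1^{\otimes k}$, where $\chi_y:=\mathbb E\{\mathrm{He}_k(v_y^TX)\mid Y=y\}$.

Both assumptions hold with $k=2$ for the exclusive-or model
$$
P_y=\tfrac12N_p(\sqrt8\,v_y,I)+\tfrac12N_p(-\sqrt8\,v_y,I),\qquad v_0\perp v_1. \tag{1}
$$
They also hold with $k=2$ for distinct spiked Gaussian classes $P_y=N_p(0,I+\chi_yv_yv_y^T)$. For an example with any even $k$, take $v_0\ne\pm v_1$ and let $v_y^TX$ be distributed under $P_y$ as $(Z+Z')/\sqrt2$. Here $Z$ follows the $(k/2)$-point Gauss–Hermite quadrature distribution and $Z'$ is an independent standard normal variable, as in Diakonikolas, Kane and Stewart (2017).

## 3 The number of projections required

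For $L\in\mathbb N$, define the critical sample size and the corresponding number of votes by
$$
\tau_L:=p^{k/2+1/L},\qquad M_L:=p^2\max(1,p^k/n)^L,
$$
and let $\tau_0:=\infty$.

### 3.1 A lower bound for every base classifier

**Theorem 1.** *Assume assumption 1, and fix $L\in\mathbb N$ and $\delta>0$. If $n/\tau_{L-1}\to0$ and $B_1\le p^{-\delta}M_L$, then the ensemble is uninformative.*

The proof first shows that averaging over projections makes $\mu_n$ close to a polynomial of bounded degree in the training and test data, even after selection. Rotation invariance then gives a recursion between the coefficients of this polynomial. The recursion shows that the dependence of $\mu_n$ on the hidden subspace is either negligible compared with the overall fluctuation of $\mu_n$, or of order at most $p^{o(1)}M_L^{-1/2}$. In the second case it is hidden by the Monte Carlo error.

### 3.2 A base classifier that attains the bound

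Give a vertex labelled $0$ two half-edges, and give each of the vertices $1,\dots,L$ exactly $k$ half-edges. A *diagram* on a set of vertices is a pairing of their half-edges, with loops allowed. Let $c_L>0$ be the number of connected diagrams on $\{0,\dots,L\}$. Put $w_0:=1$ and
$$
w_j:=\sum_{\Gamma\text{ on }\{1,\dots,j\}}(-1)^{\text{number of components of }\Gamma}.
$$

Take $d=1$, and write $z_i=AX_i$ and $z=Ax$. For a class $y$ with $\chi_y\ne0$, choose disjoint sets $I_1,\dots,I_L$ of $n':=\lfloor n/(2L)\rfloor$ observations from that class, and define
$$
S_y(z):=\frac{z^2-1}{c_L}\sum_{J\subseteq\{1,\dots,L\}}w_{L-|J|}\;p(p+2)\cdots(p+k|J|)\prod_{l\in J}\Bigl\{\frac1{\chi_yn'}\sum_{i\in I_l}\mathrm{He}_k(z_i)\Bigr\}. \tag{2}
$$
Set $S_y:=0$ if $\chi_y=0$. Our target is the classifier $C^\phi:=\mathbb 1_{\{\phi\ge0\}}$, where
$$
\phi(x)=\gamma+\sum_{y=0}^1\gamma_y\{(v_y^Tx)^2-1\}
$$
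is non-constant and has fixed coefficients, with $\gamma_y=0$ if $\chi_y=0$. With $U$ uniform on $[-1,1]$, let
$$
C_n^A(x):=\mathbb 1\bigl\{\gamma+\gamma_0S_0(Ax)+\gamma_1S_1(Ax)\ge p^{\delta/4}M_L^{1/2}U\bigr\}. \tag{3}
$$
This rule does not use $A^*$, $v_0$ or $v_1$.

**Theorem 2.** *Assume assumptions 1 and 2, and fix $L\in\mathbb N$ and $\delta>0$. If $n/\tau_L\to\infty$ and $B_1\ge p^\delta M_L$, then the ensemble with base classifier (3) and $d=B_2=1$ satisfies*
$$
\mathbb P\{C_{n,1/2}^{\rm RP}(X)\ne C^\phi(X)\}\to0.
$$
*The function $\phi$ can be chosen so that $R(C^\phi)$ is a constant less than $1/2$. In model (1), and for spiked Gaussian classes, it can be chosen so that $C^\phi$ is the Bayes classifier.*

The average of (2) over projections is a sum of contractions of sample moment tensors. Such statistics, and the second moment calculations used to analyse them, are familiar; see Ding, Hopkins and Steurer (2020) and Kunisky, Moore and Wein (2024). The weights $w_j$ allow a single projection to isolate the connected contractions, as in the passage from moments to cumulants.

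When $k=2$, a few more projected coordinates give a simpler rule. Take $d=L+1$, number the coordinates $0,\dots,L$, and let
$$
\tilde S_y(z):=p^{L+1}z_0z_L\prod_{l=1}^L\Bigl(\frac1{n'}\sum_{i\in I_l}z_{i,l-1}z_{i,l}\Bigr). \tag{4}
$$
Theorem 2 remains true with $\chi_y^{-L}\tilde S_y$ in place of $S_y$. In model (1), the statistic $\tilde S_1-\tilde S_0$ therefore yields the Bayes risk without knowledge of the common value $\chi_0=\chi_1$.

### 3.3 The trade-off

A base classifier may ignore projected coordinates, and a constant score disables selection. Theorem 2 can therefore be used with any $d$ and $B_2$, and the following is immediate.

**Corollary 1.** *Assume assumptions 1 and 2. Let $n=p^{\rho+o(1)}$, where $\rho>k/2$ and $1/(\rho-k/2)$ is not an integer, and put*
$$
\kappa(\rho):=2+(k-\rho)_+\Bigl\lceil\frac1{\rho-k/2}\Bigr\rceil .
$$
*For each $\delta>0$, every ensemble with $B_1\le p^{\kappa(\rho)-\delta}$ is uninformative, while for $B_1\ge p^{\kappa(\rho)+\delta}$ some ensemble has limiting test error below $1/2$. If instead $n\le p^{k/2+o(1)}$, then every ensemble with $B_1\le p^{O(1)}$ is uninformative.*

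As $n$ falls through $\tau_L$, the required number of votes rises by a factor $p^{k/2-1/L+o(1)}$. Theorems 1 and 2 locate this jump to within any diverging factor in $n$.

## 4 The accuracy of the individual members

Theorem 2 of Cannings and Samworth (2017) bounds the excess risk of the ensemble by a multiple of that of one member, which suggests making the members as accurate as possible. In our setting all members have test error close to $1/2$, and improving them beyond a certain point makes the ensemble fail.

**Theorem 3.** *Assume assumption 1, and fix $L\in\mathbb N$ and $\delta>0$. If $n/\tau_{L-1}\to0$ and*
$$
\bigl|\mathbb E\,R(C_n^{\mathbf A_1})-1/2\bigr|\ge p^{\delta}M_L^{-1/2},
$$
*then the ensemble is uninformative for every sequence $B_1\in\mathbb N\cup\{\infty\}$.*

The hypothesis can be verified for standard base classifiers.

**Corollary 2.** *In model (1), use quadratic discriminant analysis as the base classifier, with fixed $d$ and $B_2$ and any score. If $n\to\infty$ and $n\le p^{2-\delta}$ for some $\delta>0$, then the ensemble is uninformative for every sequence $B_1\in\mathbb N\cup\{\infty\}$.*

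By contrast, Theorem 2 attains the Bayes risk in this model with polynomially many projections as soon as $n\ge p^{1+\delta}$.

## 5 Discussion and extensions

Additional votes can replace observations down to $n=p^{k/2+\delta}$, for any $\delta>0$, provided that the base classifier is designed for the vote. Polynomial selection cannot improve the exponents in this exchange. There is no conflict with the bounds of Cannings and Samworth (2017), in which the probability $\beta$ of drawing a good projection may depend on $p$. Nor do our asymptotic results contradict their simulations, where $p$ is moderate and the signal is strong.

The lower bounds use the rotation invariance of the projections and the aggregation by counting votes. They do not cover axis-aligned projections or jointly fitted weights. We have not determined what happens when $n\asymp\tau_L$. For $k\ge4$ the Bayes boundary need not be quadratic, and our matching bounds concern only improvement on a random guess.

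## 6 Appendix

By invariance of Haar measure, we may take $A^*=(I_r\ \ 0)$. Let $(X_{n+i},Y_{n+i})$, $i=1,2,3$, be independent test pairs. Put $N:=n+3$, and let $\mathbf X$ be the $N\times p$ matrix with rows $X_1,\dots,X_N$. We call its first $r$ columns *signal* columns and the others *noise* columns.

Write $\nabla$ for the gradient in all entries of $\mathbf X$, and $\nabla_*$ for the gradient in the signal entries. The weighted gradient $\mathsf D$ multiplies signal derivatives by $p^{1/2}$ and noise derivatives by $p^{1/4}$. As in random matrix theory, $Z\prec Z'$ means that for all fixed $\eta,K>0$ we have $\mathbb P(|Z|>p^\eta Z')\le p^{-K}$ for large $p$. For deterministic quantities this means $|Z|\le p^{o(1)}Z'$. These bounds, and the constants $c,C>0$, are uniform over base classifiers and scores.

We use two properties of the law of $\mathbf X$. First, $\mathbf X=\mathbf X^\circ+\sigma\Xi$ for some fixed $\sigma>0$, where $\Xi$ is a standard Gaussian matrix independent of $\mathbf X^\circ$. Second, for fixed $q\ge2$ and tensor-valued $f$,
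$$
\|f-\mathbb Ef\|_q\le C\|\nabla f\|_q. \tag{5}
$$
To see this, note that each component of a finite Gaussian mixture satisfies a Poincaré inequality. Any two components dominate a common non-zero measure, so the means of $f$ under them differ by at most a constant times the sum of the standard deviations. Hence the mixture satisfies a Poincaré inequality. This tensorises, and implies its scalar $L^q$ version; see Adamczak and Wolff (2015), whose device of iterating such inequalities we also use. Applying the scalar version to $|f-\mathbb Ef|$ gives (5).

**Lemma 1.** *Let $g$ be a non-constant polynomial in $\mathbf X$ of degree at most a fixed $D$. Then $\|\nabla^mg\|_2\le C\,\mathrm{sd}(g)$ for $m\ge1$. Moreover $\mathbb P\{|g|\le\eta\,\mathrm{sd}(g)\}\to0$ as $\eta\to0$, uniformly in $g$ and $p$.*

*Proof.* Let $\Lambda^2:=\sum_{m=1}^D|\nabla^mg|^2$. A Hermite expansion in $\Xi$ gives
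$$
\mathbb E(\Lambda^2\mid\mathbf X^\circ)\le C\,\mathrm{Var}(g\mid\mathbf X^\circ), \tag{6}
$$
which proves the first claim. By (5), $\mathrm{sd}(g)\le C\|\Lambda\|_2$, and by iterating (5), $\|\Lambda\|_4\le C\sum_{m\ge1}|\mathbb E\nabla^mg|\le C\|\Lambda\|_2$. The Paley–Zygmund inequality then yields $\mathbb P\{\Lambda\ge c\,\mathrm{sd}(g)\}\ge c$. Since $|\nabla\Lambda|\le\Lambda$, (5) also gives $\mathrm{Var}(\log\Lambda)\le C$. Hence $\mathbb P\{\Lambda\le\eta^{1/3}\mathrm{sd}(g)\}\le C/\log^2\eta$ for small $\eta$.

By (6), $\mathbb P\{\mathrm{sd}(g\mid\mathbf X^\circ)\le\eta^{1/3}\Lambda\}\le C\eta^{2/3}$. Finally, Carbery and Wright (2001) show that a polynomial $f$ of degree $D$ in Gaussian variables satisfies $\mathbb P(|f|\le t\|f\|_2)\le CDt^{1/D}$. Applied conditionally, this gives $\mathbb P\{|g|\le\eta^{1/3}\mathrm{sd}(g\mid\mathbf X^\circ)\}\le C\eta^{1/(3D)}$. Outside these three events, $|g|>\eta\,\mathrm{sd}(g)$. ∎

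Call a function $f(\mathbf X)\in[0,1]$ *flat* if, for all fixed $m\ge1$, $K>0$ and even $q$, its weak derivatives of order $m$ exist for large $p$ and
$$
\|\mathsf D^mf\|_q\prec\|f\|_q+p^{-K}.
$$
For such $f$, (5) gives $\|f\|_q\le\mathbb Ef+o(1)(\|f\|_q+p^{-K})$, and therefore
$$
\|\mathsf D^mf\|_q\prec\mathbb Ef+p^{-K},\qquad\|f-\mathbb Ef\|_q\prec p^{-1/4}(\mathbb Ef+p^{-K}). \tag{7}
$$
Markov's inequality now gives the pointwise bound
$$
|\mathsf D^mf|\prec f+p^{-K}. \tag{8}
$$
Conversely, (8) for all $m$ and $K$ implies flatness if each $\|\mathsf D^mf\|_q$ is polynomially bounded, by the Cauchy–Schwarz inequality.

For $\omega\in\{0,1\}^3$, define $F_\omega(\mathbf X):=\mathbf P\{C_n^{\mathbf A_1}(X_{n+i})=\omega_i\text{ for }i=1,2,3\}$.

**Lemma 2.** *Each $F_\omega$ is flat.*

*Proof. Step 1: a single projection.* We show that $f(\mathbf X):=\mathbf E\,h(\mathbf XA^T)$ is flat, uniformly over measurable $h:\mathbb R^{N\times d}\to[0,1]$. By mollification and weak compactness, we may suppose that $h$ is smooth with bounded derivatives.

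Let $A_1,\dots,A_{2q}$ be independent Haar projections and let $Z_i:=\mathbf XA_i^T$. Let $W$ be the diagonal matrix whose first $r$ diagonal entries are $p$ and whose others are $p^{1/2}$. Then
$$
\mathbb E|\mathsf D^mf|^{2q}=\mathbb E\prod_{i=1}^q\bigl\langle\nabla^mh(Z_{2i-1}),(I_N\otimes A_{2i-1}WA_{2i}^T)^{\otimes m}\nabla^mh(Z_{2i})\bigr\rangle. \tag{9}
$$
Let $\lambda$ be the smallest eigenvalue of the Gram matrix $\Sigma$ of the $2qd$ rows of these projections. Given the projections, we can write $Z_i=Z_i'+\sigma\lambda^{1/2}G_i$ in joint distribution, where the $G_i$ are standard Gaussian matrices, independent of each other and of all the $Z_i'$. Integrating over the $G_i$ replaces $\nabla^mh(Z_i)$ in (9) by $\nabla^m\tilde h(Z_i')$, where $\tilde h(z):=\mathbb E_G\,h(z+\sigma\lambda^{1/2}G)$.

For a tensor $T$ with $|T|=1$, Gaussian integration by parts gives
$$
\langle\nabla^m\tilde h(z),T\rangle=(\sigma^2\lambda)^{-m/2}\,\mathbb E_G\{h(z+\sigma\lambda^{1/2}G)\langle H_m(G),T\rangle\}.
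$$
By hypercontractivity, $\|\langle H_m(G),T\rangle\|_{\log p}\le C(\log p)^{m/2}$. Hölder's inequality, used as in the level-$m$ inequalities (O'Donnell, 2014), yields
$$
|\nabla^m\tilde h|\le C(\lambda^{-1}\log p)^{m/2}\,\tilde h^{1-1/\log p}\le C(\lambda^{-1}\log p)^{m/2}(\tilde h+p^{-K}).
$$
Inserting this in (9) and undoing the integration over the $G_i$, we obtain
$$
\mathbb E|\mathsf D^mf|^{2q}\le C(\log p)^{mq}\,\mathbb E\Bigl[\Theta\prod_{i=1}^{2q}\{h(Z_i)+p^{-K}\}\Bigr],\qquad\Theta:=\lambda^{-mq}\prod_{i=1}^q|A_{2i-1}WA_{2i}^T|^m .
$$

Every fixed moment of $\Theta$ is at most $p^{o(1)}$. Indeed, the $d^2$ entries of $A_1WA_2^T$ have bounded moments. Also $\lambda\ge\det(\Sigma)/e$, because the eigenvalues of $\Sigma$ have mean one. The determinant is the product of the squared distances from each row to the span of the preceding rows. Conditionally on those rows, each factor either equals one or is $\mathrm{Beta}(a,b)$ with $a\ge p/2-qd$ and $b\le qd$. Its negative moments are thus $1+O(d/p)$, so those of $\lambda$ are bounded.

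Splitting the expectation according to whether $\Theta\le p^\eta$ gives $\mathbb E|\mathsf D^mf|^{2q}\prec\mathbb E(f+p^{-K})^{2q}$, as required.

*Step 2: selection.* For one unselected projection, let $u_t:=\mathbf P(R_n^A>t)$ and $\bar u_t:=\mathbf P(R_n^A\ge t)$. Let $f_t$ be the probability that its score is $t$ and its three votes are $\omega$. Then
$$
F_\omega=\sum_{t\in\{0,1/n,\dots,1\}}\ \sum_{b=1}^{B_2}f_t\,u_t^{b-1}\,\bar u_t^{B_2-b}.
$$
If $u$ is $u_t$ or $\bar u_t$, then Step 1 applies to both $u$ and $1-u$, so $|\mathsf D^mu|\prec u(1-u)+p^{-K}$. By the chain rule, for $1\le b\le B_2$,
$$
|\mathsf D^m(u^b)|\prec\sum_{l=1}^m\{b(1-u)\}^lu^b+b^mp^{-K}.
$$
Either $b(1-u)\le\log^2p$ or $u^b\le e^{-\log^2p}$. Since $B_2$ is polynomially bounded and $K$ is arbitrary, $u^b$ satisfies (8), uniformly in $b$ and $t$. So does $f_t$, by Step 1. The Leibniz rule and a union bound over the polynomially many terms give (8) for $F_\omega$. The moments of its derivatives are polynomially bounded by Hölder's inequality, so $F_\omega$ is flat. ∎

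Fix $K$ with $p^K\ge M_L$, and define
$$
\Delta:=\mu_n(X_{n+1})-\mu_n(X_{n+3})=\sum_\omega(\omega_1-\omega_3)F_\omega,\qquad F:=\sum_{\omega:\,\omega_1\ne\omega_3}F_\omega .
$$
Then $\mathbb E\Delta=0$. Put $s:=\|\Delta\|_2$ and $\epsilon:=\mathbb EF+p^{-K}\le2$. The next result is the main step in the lower bounds.

**Proposition 1.** *If $n/\tau_{L-1}\to0$, then*
$$
\|\nabla_*\Delta\|_2\le o(1)\,s+p^{o(1)}\epsilon M_L^{-1/2}.
$$
*Moreover, there is a polynomial $g$ of bounded degree with $\|\Delta-g\|_2=o(p^{-K})$.*

*Proof.* Let $D$ be a large fixed integer. By triangularity, there is a unique polynomial $g$ of degree at most $D$ with $\mathbb E\nabla^mg=\mathbb E\nabla^m\Delta$ for $0\le m\le D$. Iterating (5) and using (7), we have
$$
\|\nabla^m(\Delta-g)\|_2\le C\|\nabla^{D+1}\Delta\|_2\le Cp^{-D/4},\qquad0\le m\le D+1. \tag{10}
$$
This proves the second claim.

Let $G(z):=\mathbb Eg(\mathbf X+z)$ for $z\in\mathbb R^{N\times p}$. Give polynomials in $z$ the Fischer norm, $\|P\|_{\rm F}^2:=\sum_m|\nabla^mP(0)|^2/m!$, for which multiplication by $z_{jc}$ is adjoint to $\partial_{jc}$. Let $G_{i,l}$ be the part of $G$ of degree $i$ in the signal entries and degree $l$ in the noise entries, and put $a_{i,l}:=\|G_{i,l}\|_{\rm F}$. By (7), Lemma 1 and (10), for $i+l\ge1$,
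$$
a_{i,l}\prec\epsilon\,p^{-i/2-l/4}\qquad\text{and}\qquad a_{i,l}\le C(s+p^{-D/4}). \tag{11}
$$
We have $\Delta(\mathbf XO)=\Delta(\mathbf X)$ for every orthogonal $O$. The law of $\mathbf X$ is also unchanged when all signal columns change sign. Hence $a_{i,l}=0$ for odd $i$, and iterating (5) gives
$$
\|\nabla_*\Delta\|_2\le C\max_{i\ge2,\,l\ge0}a_{i,l}+Cp^{-D/4}. \tag{12}
$$
If $n>p^k$, then $M_L=p^2$ and the result follows from (11) and (12). Suppose henceforth that $n\le p^k$.

*An identity from rotation invariance.* For columns $c$ and $u$, let $\mathcal E_{cu}:=\sum_{j=1}^Nz_{jc}\partial_{ju}$. Take $u\le r<c$. The operator $\mathcal L:=\mathcal E_{cu}-\mathcal E_{uc}$ generates rotations of these two columns, so $\mathcal L\Delta=0$. The polynomial $P_{uc}(z):=\mathbb E(\mathcal Lg)(\mathbf X+z)$ therefore has derivatives $\mathbb E\nabla^m\mathcal L(g-\Delta)$ at zero, for $m\le D$. By (10) and the Cauchy–Schwarz inequality, $\|P_{uc}\|_{\rm F}\le CN^{1/2}p^{-D/4}$.

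For a polynomial $f$, the cumulant expansion states that
$$
\mathbb E\{X_{ju}f(\mathbf X+z)\}=\Bigl(\partial_{ju}+\sum_{t\ge k}\mathcal K_{ju}^{(t)}\Bigr)\mathbb Ef(\mathbf X+z).
$$
Here $\mathcal K_{ju}^{(t)}$ is a homogeneous differential operator of order $t-1$ in the signal entries of row $j$. Up to factorials, its coefficients are the differences between the order-$t$ cumulants of that row and those of a standard Gaussian vector. They are bounded for each $t$, and they vanish for $t<k$ by assumption 1. For a noise column the same formula holds without the $\mathcal K$ terms. Consequently
$$
P_{uc}=\mathcal E_{cu}G-\mathcal E_{uc}G-\sum_{t=k}^D\sum_j\mathcal K_{ju}^{(t)}\partial_{jc}G .
$$
For $i\ge2$, the part of bidegree $(i-1,l+1)$ reads
$$
\mathcal E_{cu}G_{i,l}=\mathcal E_{uc}G_{i-2,l+2}+\sum_{t=k}^D\sum_j\mathcal K_{ju}^{(t)}\partial_{jc}G_{i+t-2,l+2}+(P_{uc})_{i-1,l+1}. \tag{13}
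$$

*The recursion.* We sum the squared norms in (13) over $u\le r<c$. The operators $\mathcal E_{uc}$ and $\mathcal E_{cu}$ are adjoint, and their commutator is $\mathcal E_{uu}-\mathcal E_{cc}$. Thus, for large $p$,
$$
\sum_{u,c}\|\mathcal E_{cu}G_{i,l}\|_{\rm F}^2\ge\{i(p-r)-rl\}a_{i,l}^2\ge p\,a_{i,l}^2 .
$$
If $P$ has degree at most $D$, then the sum of $\|\partial P\|_{\rm F}^2$ over all first-order partial derivatives is at most $D\|P\|_{\rm F}^2$. This bound and its adjoint form give the first inequality below, and the Cauchy–Schwarz inequality in $j$ gives the second:
$$
\sum_{u,c}\|\mathcal E_{uc}P\|_{\rm F}^2\le rD^2\|P\|_{\rm F}^2,\qquad\sum_{u,c}\Bigl\|\sum_j\mathcal K_{ju}^{(t)}\partial_{jc}P\Bigr\|_{\rm F}^2\le CN\|P\|_{\rm F}^2 .
$$
We deduce that
$$
p^{1/2}a_{i,l}\le C\Bigl\{a_{i-2,l+2}+N^{1/2}\sum_{t=k}^Da_{i+t-2,l+2}+(Np)^{1/2}p^{-D/4}\Bigr\}. \tag{14}
$$

For $m\ge2$, let $b_m:=\max\{p^{-l/4}a_{i,l}:i\ge2,\ i+l\ge m\}$. Multiply (14) by $p^{-(l+2)/4}$, apply it repeatedly until the first index reaches zero, and use the second bound in (11). This gives
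$$
b_m\le C\bigl(p^{-m/4}s+N^{1/2}b_{m+k}+N^{1/2}p^{-D/4}\bigr).
$$
We iterate this $L$ times, and then use $b_{m+kL}\prec\epsilon p^{-(m+kL)/2}$, which follows from (11). For $i\ge2$ and $m=i+l$, we obtain
$$
a_{i,l}\le p^{(m-2)/4}b_m\le\frac{Cs}{p^{1/2}}\sum_{j=0}^{L-1}\Bigl(\frac N{p^{k/2}}\Bigr)^{j/2}+\frac{p^{o(1)}\epsilon}{p}\Bigl(\frac N{p^k}\Bigr)^{L/2}+CN^{L/2}p^{(m-D)/4}.
$$
The first term is $o(1)s$ because $n/\tau_{L-1}\to0$, and the second is $p^{o(1)}\epsilon M_L^{-1/2}$. If $m\le D/2$, the third is at most $CN^{L/2}p^{-D/8}$. If $m>D/2$, then (11) gives $a_{i,l}\prec p^{-D/8}$ directly. For large enough $D$, these last two quantities are $o(p^{-K}M_L^{-1/2})$, and the result follows from (12). ∎

**Proof of Theorems 1 and 3.** *Reduction to three test points.* Conditionally on the training data, projections and auxiliary variables, let
$$
J(t):=\mathbb P\{\nu_n(X)\le t\},\qquad\Psi(t):=\mathbb E\bigl[(2Y-1)\mathbb 1_{\{\nu_n(X)\le t\}}\bigr].
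$$
Then $R(C_{n,\alpha}^{\rm RP})=1/2+\Psi(\alpha-)$ and $|\Psi(t)-\Psi(t')|\le|J(t)-J(t')|$. If $|\Psi(t)|=2\eta$, then $J(t)\ge2\eta$. The set $\{t'\le t:J(t')\ge J(t)-\eta\}$ then has $J$-measure at least $\eta$, and $|\Psi|\ge\eta$ on it. Hence $\sup|\Psi|^3\le8\int\Psi^2\,dJ$. Writing $T:=\nu_n(X_{n+1})-\nu_n(X_{n+3})$, we obtain
$$
\mathbb E\sup|\Psi|^3\le8\,\mathbb E\bigl[(2Y_{n+1}-1)(2Y_{n+2}-1)\mathbb 1_{\{T\le0\}}\mathbb 1_{\{\nu_n(X_{n+2})\le\nu_n(X_{n+3})\}}\bigr]. \tag{15}
$$

Form $\mathbf X'$ by replacing the signal entries of $X_{n+1}$ with an independent draw from $(Q_0+Q_1)/2$, and use primes for quantities computed from $\mathbf X'$. Since $Y_{n+1}$ is independent of $(\mathbf X',Y_{n+2})$, the right-hand side of (15) vanishes when the votes are computed from $\mathbf X'$.

Given the data, the $B_1$ triples of votes are independent, with distribution $(F_\omega)$ for $\mathbf X$ and $(F'_\omega)$ for $\mathbf X'$. These two distributions have the same marginal on their last two coordinates. We can therefore couple each pair of triples so that the last two votes agree and the first votes differ with probability
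$$
\theta:=\sum_{\omega:\,\omega_1\ne\omega_3}|F_\omega-F'_\omega|.
$$
It suffices to show that, under this coupling,
$$
\mathbb P\bigl(\mathbb 1_{\{T\le0\}}\ne\mathbb 1_{\{T'\le0\}}\bigr)\to0. \tag{16}
$$
The Poincaré inequality in the resampled entries gives $\|f-f'\|_2\le C\|\nabla_*f\|_2$. In particular, $\mathbb E\theta\prec p^{-1/2}\epsilon$ by (7). By passing to subsequences, we may treat the following cases separately.

*Case 1: $B_1\epsilon\le p^{1/4}$.* Here $\mathbb P(T\ne T')\le B_1\mathbb E\theta\to0$, which gives (16).

*Case 2: $B_1\epsilon>p^{1/4}$.* Let $\zeta:=(\epsilon/B_1)^{1/2}$, which is zero if $B_1=\infty$. Under the hypotheses of Theorem 1, we have $B_1\le p^K$ and $\epsilon M_L^{-1/2}\le2p^{-\delta/2}\zeta$. Under those of Theorem 3,
$$
\min(s,\mathbb EF)\ge\mathbb E|\Delta|\ge|\mathbb E(2Y_{n+1}-1)\Delta|=|\mathbb ER(C_n^{\mathbf A_1})-1/2|\ge p^\delta M_L^{-1/2}.
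$$
In both situations, therefore, for large $p$,
$$
\mathbb EF\ge\epsilon/2,\qquad s+\zeta\ge p^{-K},\qquad\epsilon M_L^{-1/2}\le2p^{-\delta/2}(s+\zeta).
$$
Given the data, $T-T'$ has mean $\Delta-\Delta'$ and variance at most $\theta/B_1$. Proposition 1 thus gives $\mathbb E|T-T'|=o(s+\zeta)$. The event in (16) implies $|T|\le|T-T'|$, so it remains to prove that
$$
\mathbb P\{|T|\le\eta_p(s+\zeta)\}\to0\qquad\text{whenever }\eta_p\to0. \tag{17}
$$

If $\zeta=o(s)$, then $\|T-\Delta\|_2\le\zeta=o(s)$ and $\|\Delta-g\|_2=o(s)$. Hence $\mathrm{sd}(g)/s\to1$, and (17) follows from Lemma 1.

Otherwise we may suppose that $s=O(\zeta)$. Given $\mathbf X$, the variable $B_1T$ is a sum of $B_1$ independent, identically distributed variables in $\{-1,0,1\}$, each with variance $F-\Delta^2$. By (7), this variance is at least $\epsilon/4$ with probability tending to one. On that event, the Berry–Esseen theorem bounds the conditional probability in (17) by $C\eta_p+C(B_1\epsilon)^{-1/2}$, which tends to zero. ∎

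**Proof of Theorem 2.** Fix a class $y$ with $\chi_y\ne0$, write $v=v_y$, and let $\vartheta:=(p^{k/2}/n)^{1/2}$. The hypothesis on $n$ says that $p^{1/2}\vartheta^L\to0$. We first show that
$$
\bigl\|\mathbf ES_y(AX)-\{(v^TX)^2-1\}\bigr\|_2\le C(\vartheta+p^{1/2}\vartheta^L). \tag{18}
$$
Place $H_2(X)$ at vertex $0$ and $\hat T_l:=(\chi_yn')^{-1}\sum_{i\in I_l}H_k(X_i)$ at vertex $l$. The *value* $\mathrm{val}(\Gamma)$ of a diagram is obtained by contracting these tensors along its edges.

If $a$ is uniform on the unit sphere, then $\mathbf Ea^{\otimes2j}$ is the sum over all pairings of the corresponding products of identity matrices, divided by $p(p+2)\cdots(p+2j-2)$. Therefore
$$
c_L\mathbf ES_y(AX)=\sum_Jw_{L-|J|}\sum_{\Gamma\text{ on }J\cup\{0\}}\mathrm{val}(\Gamma)=\sum_{\Gamma\text{ on }\{0,\dots,L\}}\mathrm{val}(\Gamma_0)\prod_{j\ge1}\{\mathrm{val}(\Gamma_j)-1\}. \tag{19}
$$
Here $\Gamma_0$ is the component containing $0$, and $\Gamma_1,\Gamma_2,\dots$ are the other components. The second equality follows by expanding the product and using the definition of $w_j$.

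By assumption 2, $\hat T_l=v^{\otimes k}+E_l$ with $\mathbb EE_l=0$. For every deterministic tensor $T$,
$$
\mathbb E\langle E_l,T\rangle^2\le C|T|^2/n,\qquad\mathbb E\langle H_2(X),T\rangle^2\le C|T|^2. \tag{20}
$$
Indeed, $\mathbb E\langle H_j(Z),T\rangle^2\le j!\,|T|^2$ for standard Gaussian $Z$. To transfer this bound to $P_0$ and $P_1$, condition on the noise coordinates and use the equivalence of norms on polynomials of bounded degree in $r$ variables.

Consider a connected diagram whose vertices other than $0$ form a set $V$. Expand its value into terms having $E_l$ at the vertices of $J\subseteq V$ and $v^{\otimes k}$ at those of $V\setminus J$. By (20) and independence, such a term has second moment at most $Cn^{-|J|}p^{e}$, where $e$ is the number of edges with both ends in $J\cup\{0\}$. The diagram is connected and has even degrees, so every non-trivial cut contains at least two edges. Counting half-edges gives the following values and bounds on $L^2$ norms, when $V\neq\emptyset$.

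| | $J=\emptyset$ | $\emptyset\ne J\ne V$ | $J=V$ |
|---|---|---|---|
| without vertex $0$ | equals $1$ | $Cp^{-1/2}\vartheta$ | $C\vartheta^{\lvert V\rvert}$ |
| with vertex $0$ | equals $(v^TX)^2-1$ | $C\vartheta$ | $Cp^{1/2}\vartheta^{\lvert V\rvert}$ |

When $V=\emptyset$, the value is $|X|^2-p$, which has norm at most $Cp^{1/2}$.

Each of the $c_L$ connected diagrams in (19) thus contributes $(v^TX)^2-1$, up to the error in (18). For a disconnected diagram, the factors in (19) are independent. If $V_j$ is the set of non-zero vertices of $\Gamma_j$, their product has norm at most
$$
C(1+p^{1/2}\vartheta^{|V_0|})\prod_{j\ge1}(\vartheta^{|V_j|}+p^{-1/2}\vartheta)\le C(\vartheta+p^{1/2}\vartheta^L).
$$
This proves (18).

Given $A$, each factor in braces in (2) has mean $(Av)^k$ and is an average of independent terms with bounded moments. Its unconditional $L^q$ norm is therefore at most $C(p^{-k/2}+n^{-1/2})$. By Hölder's inequality, $S:=\gamma+\gamma_0S_0(AX)+\gamma_1S_1(AX)$ satisfies $\|S\|_q\le CM_L^{1/2}$ for each fixed $q$.

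Let $\bar S$ be $S$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda:=p^{\delta/4}M_L^{1/2}$. Then $\mathbb E|S-\bar S|\le\mathbb E|S|^q/\Lambda^{q-1}\to0$ for large $q$. Since $2\Lambda\{\mu_n(X)-1/2\}=\mathbf E\bar S$ and $\Lambda B_1^{-1/2}\to0$, (18) gives
$$
2\Lambda\{\nu_n(X)-1/2\}=\phi(X)+o_{\mathbb P}(1).
$$
The distribution of $\phi(X)$ is continuous and does not depend on $p$, so the first claim follows.

For the second claim, suppose without loss of generality that $|\chi_1|\ge|\chi_0|$, so that $\chi_1\ne0$. The means of $\mathrm{He}_k(v_1^TX)$ in the two classes are $\chi_1$ and $\chi_0(v_0^Tv_1)^k$, and these differ by assumption 2. The distributions of $(v_1^TX)^2$ therefore differ, and $\phi(x)=\pm\{(v_1^Tx)^2-t\}$ has test error below $1/2$ for some $t$ and choice of sign. In model (1), the Bayes classifier corresponds to $\phi(x)=(v_1^Tx)^2-(v_0^Tx)^2$. For spiked Gaussian classes, the log-likelihood ratio itself has the required form.

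Finally, consider (4). Since the rows $a_0,\dots,a_L$ of $A$ are orthogonal,
$$
\chi_y^{-L}\tilde S_y(AX)=p^{L+1}\,a_0^TH_2(X)a_L\prod_{l=1}^La_{l-1}^T\hat T_la_l .
$$
By the orthogonal Weingarten formula (Collins and Śniady, 2006), its average over $A$ is a linear combination of diagram values. The coefficient is $1+O(1/p)$ for the pairing that matches equal rows of $A$, which is a cycle, and $O(1/p)$ for every other pairing. By the bounds above, every diagram value has norm $O(p^{1/2})$. Hence (18) holds with an additional error $O(p^{-1/2})$. The bound on $\|S\|_q$ and the rest of the proof are unchanged. ∎

**Proof of Corollary 2.** We show that
$$
1/2-\mathbb ER(C_n^{\mathbf A_1})\ge c\,n^{1/2}p^{-2} \tag{21}
$$
for large $p$. Since $M_2^{-1/2}=n/p^3$ and $n\le p^{2-\delta}$, Theorem 3 with $L=2$ then applies.

By Gram–Schmidt orthogonalisation and invariance, the projections in the first group can be written as $O_b\tilde A$, $b=1,\dots,B_2$. Here $\tilde A$ is Haar distributed on $\mathcal A_{dB_2\times p}$ and is independent of the matrices $O_b\in\mathcal A_{d\times dB_2}$. Condition on the $O_b$ and on the auxiliary variables. The vote $\xi:=C_n^{\mathbf A_1}(X)$ is then a function of $Z_i:=\tilde AX_i$ and $Z:=\tilde AX$.

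Let $\mathbb E_0$ denote expectation when these vectors are independent and standard Gaussian. With $m_y:=\sqrt8\,\tilde Av_y$, class $y$ has likelihood ratio $\ell_y(z)=e^{-|m_y|^2/2}\cosh(m_y^Tz)$. Since $m_0$ and $m_1$ have the same distribution,
$$
\frac12-\mathbb ER(C_n^{\mathbf A_1})=\frac12\,\mathbf E\,\mathbb E_0\Bigl[\xi\,\{\ell_1(Z)-\ell_0(Z)\}\Bigl\{\prod_{i=1}^n\ell_{y_i}(Z_i)-1\Bigr\}\Bigr].
$$

The second-order Hermite component of $\ell_y$ is $h_y(z):=m_y^TH_2(z)m_y/2$, and we have $\mathbb E_0\ell_y^2=\cosh|m_y|^2\le e^{|m_y|^4/2}$ and $\mathbb E_0h_y^2=|m_y|^4/2$. Outside an event of superpolynomially small probability, $|m_y|^2\le p^{-1}\log^2p$ for both $y$. By orthogonality, the $L^2$ norms under $\mathbb E_0$ of $\ell_y-1-h_y$ and of $\prod_i\ell_{y_i}(Z_i)-1-\sum_ih_{y_i}(Z_i)$ are then $\prec p^{-2}$ and $\prec n/p^2$ respectively. Replacing the two factors in braces by their second-order components therefore causes an error $o(n^{1/2}p^{-2})$.

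The vectors $p^{1/2}\tilde Av_0$ and $p^{1/2}\tilde Av_1$ converge, with all moments, to independent standard Gaussian vectors. Averaging over $\tilde A$ gives
$$
\frac12-\mathbb ER(C_n^{\mathbf A_1})=\frac{16n^{1/2}}{p^2}\Bigl\{\mathbb E_0\Bigl[\xi\,n^{-1/2}\sum_i(2y_i-1)\langle H_2(Z_i),H_2(Z)\rangle\Bigr]+o(1)\Bigr\}. \tag{22}
$$

For $z\in\mathbb R^d$, define
$$
q_b(z):=n^{-1/2}\sum_i(2y_i-1)\langle H_2(O_bZ_i),H_2(z)\rangle,\qquad l_b(z):=2n^{-1/2}\sum_i(2y_i-1)(O_bZ_i)^Tz .
$$
Given the training data, the selected index $b$ is fixed and $\xi$ depends on $Z$ only through $O_bZ$. The expectation in (22) therefore equals $\mathbb E_0\{\xi\,q_b(O_bZ)\}$.

For each fixed $b$, the coefficients of $(q_b,l_b)$ have a non-degenerate Gaussian limit under $\mathbb E_0$ and are bounded in $L^2$. By a Taylor expansion about mean zero and identity covariance, $n^{1/2}$ times the fitted quadratic discriminant is $q_b+l_b+o_{\mathbb P}(1)$. We may thus replace $\xi$ by $\mathbb 1_{\{q_b+l_b\ge0\}}$ at a cost of $o(1)$. Now $q_b$ is even with mean zero, and $l_b$ is odd. For standard Gaussian $z$, it follows that
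$$
\mathbb E_z\bigl(q_b\mathbb 1_{\{q_b+l_b\ge0\}}\bigr)=\tfrac12\mathbb E_z\bigl(|q_b|\mathbb 1_{\{|q_b|>|l_b|\}}\bigr)=:\psi(q_b,l_b).
$$
The function $\psi$ is positive and continuous wherever $q_b\ne0$. Since $B_2$ is fixed, a union bound shows that $\mathbb E_0\min_b\psi(q_b,l_b)$ is bounded away from zero, uniformly in the $O_b$. This proves (21). ∎
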